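# Stochastic Mirror Descent with Steep Potentials on Arbitrary Networks: Implicit Regularization Without a Closeness Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

On a linear model, stochastic mirror descent (SMD) finds the global minimum closest to its initialization in Bregman divergence. Azizan, Lale and Hassibi extended this principle, approximately, to nonlinear models initialized very near a global minimum. They also observed that the potential $\|w\|_q^q$ worked best at the largest exponent they tried. We determine the implicit regularization of SMD as $q\to\infty$, without assuming closeness, convexity, homogeneity or large width. In this limit the Bregman divergence becomes an ultrametric. For networks and losses built from analytic and piecewise polynomial operations, and for every dataset and initialization, we prove that SMD with a small step size follows the regularization path of this ultrametric. At almost every radius, the iterate approaches a KKT point of the training loss on the ball of that radius around the initialization. The limiting loss curve is piecewise smooth, with finitely many drops. If the relevant balls contain no spurious KKT points, SMD finds a globally closest minimum. For the square loss and almost all labels, any run that reaches zero loss without a final drop arrives at an interpolant that is closest to first order. No fixed exponent has these properties.

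## 1 Introduction

An overparameterized model can fit its training data in many ways, and the training algorithm selects one of them. For linear models, the selection made by stochastic mirror descent (SMD) is known exactly: it is the interpolant closest to the initialization in Bregman divergence [2, 3]. Azizan, Lale and Hassibi [1] proposed that the same principle governs deep networks. They proved an approximate version for initializations very near the set of global minima, under a local convexity-type condition.

Away from that nearly linear regime, the principle fails for gradient descent, already for a single ReLU neuron [4]. The most general substitutes concern homogeneous or nearly homogeneous classifiers whose weights tend to infinity [5, 6, 7]. This leaves the following question.

*Is there a mirror for which distance from the initialization describes the training of an arbitrary network?*

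The experiments of [1] suggest where to look. Among the potentials $\|w\|_q^q$ tested there, the best was $q=10$, used as a stand-in for $q=\infty$. We show that the limit $q\to\infty$ has a property that no fixed exponent has.

**As $q\to\infty$, unregularized SMD solves a distance-constrained training problem to first order at almost every stage of training, whatever the architecture, data and initialization.**

The dual variable of SMD is a sum of all past gradients. At a constrained optimum it would be proportional to the present gradient, and for a nonlinear model these two vectors differ. When $q$ is large, however, the dual variable doubles while the weights grow by a fraction of order $1/q$. Old gradients are therefore forgotten quickly.

This observation is not a proof. Small weights move extremely fast, so the gradient need not be nearly constant even over the short period that is remembered. Our proof instead combines an exact energy identity with a Sard-type property of the loss. Together they leave no energy to sustain a mismatch between past and present gradients.

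The results are asymptotic. The model is fixed, the step size tends to zero, and then $q$ tends to infinity. We give no rate in $q$, and we do not claim that large $q$ improves test error in general.

Section 2 identifies the limiting geometry. Section 3 states the results and the identity behind them, Section 4 discusses earlier work, and Section 5 gives examples. All proofs are in the supplementary material.

## 2 Background and Warm-Up

### 2.1 Preliminaries

The model has parameters $w\in\mathbb R^p$ and output $f_i(w)$ on the $i$-th of $n$ training inputs. The training loss is $L=\frac1n\sum_i L_i$, with $L_i\ge0$. The interpolating set is $\mathcal W=\{w:L(w)=0\}$. It may be empty, as it is for cross-entropy.

The parameters are partitioned into blocks $w^b$. We write $|\cdot|$ and $\operatorname{dist}$ for the Euclidean norm and distance.

To include nonsmooth networks, we use set-valued gradients. A *gradient field* for a locally Lipschitz function $h$ is a locally bounded map $\mathcal H$ with closed graph and nonempty convex values that obeys the chain rule. That is, for every Lipschitz curve $z$ and almost every $t$,

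$$\frac{d}{dt}h(z(t))=\langle g,\dot z(t)\rangle\qquad\text{for all }g\in\mathcal H(z(t)).\tag{1}$$

These are the convex-valued conservative fields of Bolte and Pauwels [8], and they contain the Clarke subdifferential. For a $C^1$ function one takes $\mathcal H=\{\nabla h\}$. Given gradient fields $\mathcal G_i$ for the $L_i$, the average $\mathcal G=\frac1n\sum_i\mathcal G_i$ is a gradient field for $L$.

### 2.2 Stochastic Mirror Descent

For $q\ge2$ we use the potential

$$\psi_q(w)=\frac1q\sum_b|w^b|^q .$$

Scalar blocks give the potential $\frac1q\|w\|_q^q$ of [1]. Blocks may also be neurons, layers or the whole parameter vector. Every partition gives stochastic gradient descent (SGD) at $q=2$.

SMD with step size $\eta$ and data order $i_1,i_2,\dots$ is

$$\nabla\psi_q(w_s)=\nabla\psi_q(w_{s-1})-\eta g_s,\qquad g_s\in\mathcal G_{i_s}(w_{s-1}).\tag{2}$$

Step $s$ corresponds to time $t=s\eta$. A *mirror flow* is a maximal solution of

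$$u(t)=\nabla\psi_q(w(t)),\qquad g(t):=-\dot u(t)\in\mathcal G(w(t))\ \text{ a.e.},\qquad w(0)=w_0,\tag{3}$$

with $u$ locally Lipschitz. Solutions exist, and bounded ones are defined for all time [9]. They need not be unique, and our results cover all of them.

### 2.3 The Bregman Divergence at Large Exponents

Let $D_q(w,w')=\psi_q(w)-\psi_q(w')-\langle\nabla\psi_q(w'),w-w'\rangle$.

**Proposition 1.** *As $q\to\infty$, $D_q(w,w')^{1/q}$ converges to*

$$D_\infty(w,w')=\max_{b:\;w^b\ne w'^b}\ \max\{|w^b|,|w'^b|\},$$

*where an empty maximum is zero. The function $D_\infty$ is an ultrametric.*

Call a block *released* at radius $\rho$ if it belongs to $A_\rho=\{b:|w_0^b|\le\rho\}$. The closed $D_\infty$-ball around the initialization is the compact convex set

$$\mathcal B_\rho=\{w:\ |w^b|\le\rho\text{ for }b\in A_\rho,\quad w^b=w_0^b\text{ for }b\notin A_\rho\}.$$

Large initial blocks are frozen, and small ones are free within a common bound. Once all blocks are released, the ball no longer depends on $w_0$.

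We measure time by the radius $\rho=t^{1/(q-1)}$ and write $w[\rho]=w(\rho^{q-1})$. The same notation applies to other functions of time. For large $q$, the point $w[\rho]$ is close to $\mathcal B_\rho$ (Lemma 9).

The convex case is now easy. For convex $L$, mirror flow satisfies the classical bound

$$L(w(t))\le L(w')+D_q(w',w_0)/t .$$

If $D_\infty(w',w_0)<\rho$, the last term tends to zero at $t=\rho^{q-1}$. Hence $w[\rho]$ asymptotically minimizes $L$ on $\mathcal B_\rho$, except possibly at the release radii $|w_0^b|$. This argument depends entirely on convexity, which we now drop.

## 3 Theoretical Results

### 3.1 SMD Follows the Regularization Path

**Assumption 1.** Each $L_i$ is locally Lipschitz and has a gradient field $\mathcal G_i$. Over every bounded box, the graphs of all $L_i$ and $\mathcal G_i$ are definable in a common o-minimal structure.

This holds when the network and loss are finite compositions of real-analytic and continuous piecewise polynomial operations [10]. One may take $\mathcal G_i$ to be the Clarke subdifferential [11] or the convexified field generated by backpropagation [8]. Thus ReLU, max pooling, residual connections, attention, normalization with a positive offset, the square loss and cross-entropy are all covered.

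**Assumption 2.** Each index occurs in $i_1,i_2,\dots$ with asymptotic frequency $1/n$.

Cyclic and reshuffled orders satisfy this, and uniform sampling satisfies it almost surely.

Let $\mathcal S_\rho$ be the set of KKT points of the problem $\min_{w\in\mathcal B_\rho}L(w)$. These are the points $w\in\mathcal B_\rho$ for which some $g\in\mathcal G(w)$ satisfies $\langle g,w'-w\rangle\ge0$ for all $w'\in\mathcal B_\rho$. Equivalently,

$$\text{for each }b\in A_\rho:\qquad g^b=0\quad\text{or}\quad w^b=-\rho\,g^b/|g^b|.\tag{4}$$

The set $\mathcal S_\rho$ contains the constrained minimizers, so it is nonempty.

**Theorem 2.** *Under Assumptions 1 and 2, for every initialization $w_0$ and every $R>0$, the SMD iterates satisfy*

$$\lim_{q\to\infty}\ \limsup_{\eta\to0}\ \int_0^R\operatorname{dist}\big(w_{\lfloor\rho^{q-1}/\eta\rfloor},\ \mathcal S_\rho\big)\,d\rho=0 .$$

The theorem does not assume that the iterates are bounded, converge, or fit the data. Once all blocks are released, it has the following readings.

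- With scalar blocks, SMD passes through KKT points of $\ell_\infty$-constrained training.
- With one block, it passes through stationary points of training with weight decay.
- With one block per neuron, it passes through KKT points of training with a bound on each neuron's norm.

If $L$ is $C^1$ and convex in some group of blocks, that group is globally optimal within its bounds, given the others. The last layer under a convex loss is an example.

The next theorem describes the path in more detail.

**Theorem 3.** *Under Assumption 1, fix $R>0$ and let $w_q$ be mirror flows from $w_0$, along any sequence $q\to\infty$. Then*

$$\int_0^R\sum_{b\in A_\rho}\left|\,g_q^b[\rho]+\frac{\nabla\psi_q(w_q[\rho])^b-\nabla\psi_q(w_0)^b}{\rho^{q-1}}\right|^2d\rho\ \longrightarrow\ 0.\tag{5}$$

*Moreover, the following hold along a subsequence.*

1. *$L(w_q[\rho])\to\ell(\rho)$ for every $\rho\in(0,R]$. The function $\ell$ is nonincreasing, and it is $C^1$ outside a finite set. We call its jumps* drops*.*
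2. *For almost every $\rho$, every limit point $(w,g)$ of $(w_q[\rho],g_q[\rho])$ has $w\in\mathcal B_\rho$ and $g\in\mathcal G(w)$, satisfies (4), and has $\sum_{b\in A_\rho}|g^b|=-\ell'(\rho)$.*
3. *For every $\varepsilon>0$, the decrease in loss that occurs while $\operatorname{dist}(w_q[\rho],\mathcal S_\rho)>\varepsilon$ is asymptotically at most the total height of the drops.*

The expression in (5) is the gradient of $L+\frac1tD_q(\cdot,w_0)$ in the released blocks. To first order, stopping at time $t$ therefore acts as an explicit Bregman penalty of weight $1/t$.

### 3.2 Which Global Minimum Is Found

Suppose that $\mathcal W\neq\emptyset$, and let $\rho^*=\min_{w\in\mathcal W}D_\infty(w,w_0)$. The closest global minima form the set $\mathcal W^*=\mathcal W\cap\mathcal B_{\rho^*}$.

**Corollary 4.** *Under Assumptions 1 and 2, suppose that $\mathcal S_\rho\subset\mathcal W$ for all $\rho$ in some interval $(\rho^*,\rho^*+\delta)$. For every $\varepsilon>0$ there is $c>0$ with the following property. For all large $q$, and all $\eta$ sufficiently small depending on $q$, SMD reaches loss at most $c$, and the first such iterate is within $\varepsilon$ of $\mathcal W^*$.*

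Here $\rho^*$ can be arbitrarily large. If $\max_b|w_0^b|<\min_{w\in\mathcal W}\max_b|w^b|$, then $\mathcal W^*$ consists of the interpolants minimizing $\max_b|w^b|$. The initialization only has to lie below this fixed threshold, and need not tend to zero.

Some landscape condition is necessary for a global conclusion, since a descent method can stop at a local minimum. The next result needs no such condition.

Take $L_i=\frac12(f_i-y_i)^2$, where each $f_i$ satisfies Assumption 1 with a field $\mathcal H_i$, and set $\mathcal G_i=(f_i-y_i)\mathcal H_i$. A *Jacobian at $w$* is a matrix whose $i$-th row lies in $\mathcal H_i(w)$. We say that $\bar w\in\mathcal W$ is *closest to first order* if, for some Jacobian $J$ at $\bar w$, it minimizes $D_\infty(\cdot,w_0)$ over $\bar w+\ker J$. In other words, it is a closest interpolant of the model linearized at $\bar w$.

**Theorem 5.** *Fix the functions $f_i$ and the initialization. The following holds for Lebesgue-almost every $y\in\mathbb R^n$. Take a subsequence as in Theorem 3, suppose that $\ell$ vanishes somewhere in $(0,R)$, and put $\rho_\infty=\inf\{\rho:\ell(\rho)=0\}$.*

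1. *For all large $q$, the flow converges as $t\to\infty$ to a point $w_q(\infty)\in\mathcal W$. Every limit point $w_\infty$ of these endpoints lies in $\mathcal W\cap\mathcal B_{\rho_\infty}$.*
2. *If $\ell$ has no drop at $\rho_\infty$, then the connected component of $w_\infty$ in $\mathcal W\cap\mathcal B_{\rho_\infty}$ contains a point $\bar w$ that is closest to first order. This point is a limit of points on the trajectories, and $D_\infty(\bar w,w_0)=\rho_\infty$.*

*In particular, if $\bar w$ is a strict local minimizer of $D_\infty(\cdot,w_0)$ on $\mathcal W$, then $w_\infty=\bar w$.*

### 3.3 Proof Technique: An Energy Identity

Put $k=q-1$. Along a mirror flow define

$$v=u/t,\qquad e=g+v,\qquad \omega^b=\big(\rho/|w^b|\big)^{q-2}=|v^b|^{1/k-1}.$$

Let $g^b_\perp$ be the part of $g^b$ orthogonal to $w^b$. Terms with $w^b=0$ are read as zero.

**Lemma 6.** *Along every mirror flow, the loss is locally absolutely continuous. For almost every $\rho$,*

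$$-\frac{d}{d\rho}L(w[\rho])=\sum_b\omega^b\Big(|g^b|^2+(q-2)|g_\perp^b|^2\Big),\tag{6}$$

*and, for every block,*

$$\omega^b|g^b|^2=-\frac{\langle g^b,w^b\rangle}{\rho}+\omega^b|e^b|^2+\frac{\rho}{q}\,\frac{d}{d\rho}|v^b|^{q/k}.\tag{7}$$

Identity (6) forces the flow to be critical on the face of $\mathcal B_\rho$ that contains it. It does not determine the signs of the multipliers. For scalar blocks those signs are essential, since every vertex of a box is critical on its own face.

Identity (7) supplies the signs. Its first term is the rate of decrease obtained by dilating the block, and its last term integrates to $O(1/q)$. We show that the face-critical values form finitely many smooth curves, and that dilation accounts for their entire slope. Between drops, nothing is left for the nonnegative middle term. Thus $e^b\to0$, which implies (4).

## 4 Related Work

Closest-point results are known for linear models [2, 3] and, approximately, in nearly linear regimes [1, 12]. Liang and Montúfar [13] describe mirror flow on wide shallow networks in the lazy regime. Exact regularizers also exist for commuting parametrizations [14]. Negative results for gradient descent appear in [4, 15]. Our theorems allow the weights and the Jacobian to change by any amount.

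For classification, Lyu and Li [5] obtained KKT conditions for homogeneous networks with exponentially tailed losses, and Cai et al. [6] treated nearly homogeneous networks. The mirror versions are due to Sun et al. [16] for linear models and to Jacobs and Montúfar [7] for homogeneous networks. Those results keep the potential fixed, assume that the data have been separated, and describe the limiting direction. Ours require $q\to\infty$, but apply to any architecture and loss satisfying Assumption 1, at finite weights and throughout training.

Optimization and regularization paths have been compared for convex losses [17, 18] and for diagonal linear networks [19]. The forgetting mechanism has relatives in the equivalence between exponential learning rates and weight decay [20], and in weight normalization with a slowly trained scale [21]. Xie and Li [22] show that convergent runs of AdamW end at $\ell_\infty$-constrained KKT points. There the constraint comes from explicit weight decay.

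Passing to the limit in an energy identity is a standard approach to singularly perturbed gradient flows [23]. Comparing a function with its radial derivative along definable curves goes back to Kurdyka, Mostowski and Parusiński [24], and was used for networks by Ji and Telgarsky [25]. Our Lemma 11 is a parametric form of the definable Sard theorem [26]. The contributions here are the ultrametric limit and the use of (7) to obtain the full KKT conditions in a degenerating geometry.

## 5 Examples

### 5.1 Recovering a Teacher at Any Width

Consider $f(x,w)=\frac1m\sum_{j=1}^m\sigma(\langle a_j,x\rangle)$, with $w=(a_1,\dots,a_m)$, scalar blocks and the square loss. Suppose that the inputs in $\mathbb R^d$ satisfy $\frac1n\sum_ix_ix_i^T=I$, and put

$$\kappa^2=\max_{|a|=1}\frac1n\sum_i\langle a,x_i\rangle^4 .$$

Let $\sigma$ be analytic, with $|\sigma'-1|\le0.1$ and $|\sigma''|\le0.1/\kappa$. The labels are $y_i=\sigma(\langle\theta,x_i\rangle)$ for a teacher $\theta\in\{\pm d^{-1/2}\}^d$.

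**Proposition 7.** *Fix any width $m$, any initialization with $\|w_0\|_\infty<d^{-1/2}$, and any $c>0$. Under Assumption 2, for all large $q$ and sufficiently small $\eta$, SMD reaches loss at most $c$. The first such iterate satisfies*

$$\frac1m\sum_j|a_j-\theta|^2\le4\sqrt c .$$

The prediction error at every input $x$ is then at most $2.2\,c^{1/4}|x|$, even if $p\gg n$. SGD does not recover the neurons in this generality. For $\sigma(z)=z$, it preserves every difference $a_j-a_l$.

### 5.2 No Fixed Exponent Suffices

**Proposition 8.** *Fix $q\ge2$. There are polynomial models with two scalar blocks, one data point, the square loss and $w_0=0$, with the following properties.*

1. *In one model, mirror flow converges to a regular point of $\mathcal W$ that is not a critical point of $D_q(\cdot,w_0)$ on $\mathcal W$.*
2. *For any $M>1$, there is a model satisfying the hypothesis of Corollary 4 with $\rho^*<1$, whose flow converges to a point at $D_\infty$-distance at least $M/2$.*

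### 5.3 Distribution of the Weights

For scalar blocks, (4) divides the weights into three kinds. A weight either retains an initial value larger than $\rho$ in magnitude, equals $\pm\rho$, or has zero partial derivative. One part of this picture holds at every exponent and in every dimension. Integrating (6) gives, for $0<\tau\le1$,

$$\int\sum_{b:\,|w^b|\le\tau\rho}|g^b|^2\,d\rho\le\tau^{q-2}L(w_0).$$

So weights can remain well below the current radius only while their gradients are small.

This agrees qualitatively with the $\ell_{10}$ histogram in [1], which is depleted near zero. The CIFAR-10 distance tables there show a second pattern. The $\ell_{10}$ solutions are almost equally far from all eight initializations, whereas each SGD solution is about five times closer to its own. Correspondingly, $D_\infty(w,w_0)=\|w\|_\infty$ whenever $\|w_0\|_\infty<\|w\|_\infty$. These comparisons do not establish that $q=10$ is in the asymptotic regime.

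## References

1. N. Azizan, S. Lale, B. Hassibi. Stochastic mirror descent on overparameterized nonlinear models: convergence, implicit regularization, and generalization. arXiv:1906.03830, 2019.
2. S. Gunasekar, J. Lee, D. Soudry, N. Srebro. Characterizing implicit bias in terms of optimization geometry. ICML, 2018.
3. N. Azizan, B. Hassibi. Stochastic gradient/mirror descent: minimax optimality and implicit regularization. ICLR, 2019.
4. G. Vardi, O. Shamir. Implicit regularization in ReLU networks with the square loss. COLT, 2021.
5. K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.
6. Y. Cai et al. Implicit bias of gradient descent for non-homogeneous deep networks. ICML, 2025.
7. T. Jacobs, G. Montúfar. Implicit bias of mirror flow in homogeneous neural networks: sparse and dense feature learning. arXiv:2605.19458, 2026.
8. J. Bolte, E. Pauwels. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. Math. Program., 2021.
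9. J.-P. Aubin, A. Cellina. *Differential Inclusions*. Springer, 1984.
10. L. van den Dries, C. Miller. Geometric categories and o-minimal structures. Duke Math. J., 1996.
11. D. Davis, D. Drusvyatskiy, S. Kakade, J. Lee. Stochastic subgradient method converges on tame functions. Found. Comput. Math., 2020.
12. S. Oymak, M. Soltanolkotabi. Overparameterized nonlinear learning: gradient descent takes the shortest path? ICML, 2019.
13. S. Liang, G. Montúfar. Implicit bias of mirror flow for shallow neural networks in univariate regression. ICLR, 2025.
14. Z. Li, T. Wang, J. Lee, S. Arora. Implicit bias of gradient descent on reparametrized models: on equivalence to mirror descent. NeurIPS, 2022.
15. Z. Li, Y. Luo, K. Lyu. Towards resolving the implicit bias of gradient descent for matrix factorization: greedy low-rank learning. ICLR, 2021.
16. H. Sun, K. Gatmiry, K. Ahn, N. Azizan. A unified approach to controlling implicit regularization via mirror descent. JMLR, 2023.
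17. S. Rosset, J. Zhu, T. Hastie. Boosting as a regularized path to a maximum margin classifier. JMLR, 2004.
18. Z. Ji, M. Dudík, R. Schapire, M. Telgarsky. Gradient descent follows the regularization path for general losses. COLT, 2020.
19. R. Berthier. Diagonal linear networks and the lasso regularization path. arXiv:2509.18766, 2025.
20. Z. Li, S. Arora. An exponential learning rate schedule for deep learning. ICLR, 2020.
21. X. Wu et al. Implicit regularization and convergence for weight normalization. NeurIPS, 2020.
22. S. Xie, Z. Li. Implicit bias of AdamW: $\ell_\infty$-norm constrained optimization. ICML, 2024.
23. V. Agostiniani, R. Rossi. Singular vanishing-viscosity limits of gradient flows: the finite-dimensional case. J. Differential Equations, 2017.
24. K. Kurdyka, T. Mostowski, A. Parusiński. Proof of the gradient conjecture of R. Thom. Ann. of Math., 2000.
25. Z. Ji, M. Telgarsky. Directional convergence and alignment in deep learning. NeurIPS, 2020.
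26. J. Bolte, A. Daniilidis, A. Lewis, M. Shiota. Clarke subgradients of stratifiable functions. SIAM J. Optim., 2007.

# Supplementary Material

## A Proofs of the Theoretical Results

We may enlarge $R$ so that $R>\max_b|w_0^b|$. Let $K=\{w:\max_b|w^b|\le2R\}$, let $G$ bound all the fields $\mathcal G_i$ on $K$, and put $V=1+G$. In asymptotic statements, $q>2$ is large enough that $V^{1/k}<2$.

We use the following standard facts about o-minimal structures [10].

- Sets described by first-order formulas in definable sets are definable.
- A definable subset of $\mathbb R$ is a finite union of points and intervals. A definable subset of $\mathbb R^n$ with positive measure has nonempty interior.
- A definable family of nonempty sets has a definable selection.
- A definable map on an open set is $C^1$ on a dense open definable subset.
- If a definable subset of $\mathbb R^2$ has finite vertical fibers, one can remove finitely many points from the horizontal axis so that, over each remaining interval, the set is a finite union of disjoint $C^1$ graphs.

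### A.1 The Limiting Geometry and the Small-Step Limit

**Proof of Proposition 1.** Blocks $x=w^b$ and $z=w'^b$ contribute

$$\tfrac1q|x|^q+\big(1-\tfrac1q\big)|z|^q-|z|^{q-2}\langle x,z\rangle$$

to $D_q$. This vanishes if $x=z$. If $|x|>|z|$, it is asymptotic to $|x|^q/q$. If $|x|\le|z|$ and $x\ne z$, it is asymptotic to $|z|^q(1-\langle x,z\rangle/|z|^2)$, and the last factor is positive. Summing and taking $q$-th roots gives the limit.

Symmetry and definiteness are clear. If $w^b\ne w''^b$, then both $|w^b|$ and $|w''^b|$ are at most $\max\{D_\infty(w,w'),D_\infty(w',w'')\}$, whether $w'^b$ equals one of these blocks or neither. This is the ultrametric inequality. ∎

**Lemma 9.** *Mirror flows and SMD iterates remain in $K$ for $t\le R^k$, and satisfy $|u(t)-u(0)|\le Gt$ there. Along a flow, $|v^b[\rho]|\le V$ for $b\in A_\rho$. For each $\rho\le R$,*

$$\sup_{t\le\rho^k}\operatorname{dist}(w(t),\mathcal B_\rho)\to0\qquad(q\to\infty),$$

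*uniformly over flows and over SMD runs of any step size.*

**Proof.** The bound $|u(t)-u(0)|\le Gt$ holds up to and including a first exit from $K$. It gives $|w^b|\le V^{1/k}R<2R$, so no exit occurs.

Let $t\le\rho^k$. If $b\in A_\rho$, then $|u^b(t)|\le V\rho^k$, so $|w^b(t)|\le V^{1/k}\rho$. Otherwise

$$\frac{|u^b(t)-u^b(0)|}{|u^b(0)|}\le G\left(\frac{\rho}{|w_0^b|}\right)^k\to0 .$$

Both the direction and the norm of $w^b(t)$ then converge to those of $w_0^b$. ∎

**Lemma 10.** *Fix $q$. Under Assumption 2, every sequence $\eta\to0$ has a subsequence along which $w_{\lfloor t/\eta\rfloor}$ converges uniformly on $[0,R^k]$ to a solution of (3).*

**Proof.** The linear interpolations of the dual iterates are $G$-Lipschitz, so a subsequence converges uniformly to a Lipschitz function $u$. Since $(\nabla\psi_q)^{-1}$ is continuous, $w^\eta(t):=w_{\lfloor t/\eta\rfloor}$ converges uniformly to $w=(\nabla\psi_q)^{-1}(u)$.

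Let $\chi_i^\eta(t)$ indicate that index $i$ is in use at time $t$. Assumption 2 gives $\chi_i^\eta\to1/n$ weak-$*$ in $L^\infty$. Fix $a\in\mathbb Q^p$ and put $h_i(w)=\max_{g\in\mathcal G_i(w)}\langle a,g\rangle$. This function is upper semicontinuous, so $(h_i(w^\eta)-h_i(w))_+\to0$ pointwise and boundedly. Passing to the limit in (2) yields

$$\langle a,u(t_1)-u(t_2)\rangle\le\int_{t_1}^{t_2}\frac1n\sum_ih_i(w(t))\,dt\qquad(t_1<t_2).$$

Thus, for almost every $t$ and every rational $a$, $\langle a,-\dot u(t)\rangle$ is at most the support function of $\mathcal G(w(t))$ at $a$. That set is compact and convex, so it contains $-\dot u(t)$. ∎

### A.2 The Energy Identity

**Proof of Lemma 6.** Where $u^b\neq0$, differentiating $w^b=|u^b|^{1/k-1}u^b$ gives

$$\dot w^b=-|u^b|^{1/k-1}\Big(g_\perp^b+\tfrac1k(g^b-g_\perp^b)\Big).$$

Define

$$\varphi(t)=\frac1k\sum_{b:\,u^b\ne0}|u^b|^{1/k-1}\Big(|g^b|^2+(k-1)|g_\perp^b|^2\Big).$$

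We claim that

$$L(w(t_1))-L(w(t_2))=\int_{t_1}^{t_2}\varphi(t)\,dt .\tag{8}$$

The curve $w$ need not be Lipschitz where a block vanishes, so (1) does not apply directly. We prove (8) on intervals where at most $j$ blocks vanish at any time, by induction on $j$. For $j=0$, it is the chain rule.

For the induction step it suffices to work near a given time $t_0$. Let $B$ be the set of blocks vanishing at $t_0$, which we may assume is nonempty. Choose a compact interval $I$ around $t_0$ on which no other block vanishes. Let $Z\subset I$ be the closed set of times at which all blocks of $B$ vanish.

By induction, (8) holds within each component of $I\setminus Z$. By continuity and monotone convergence, it holds on the closure of each component.

Let $\tilde w$ be $w$ with the blocks of $B$ set to zero. It is Lipschitz on $I$ and equals $w$ on $Z$. Applying (1) to $\tilde w$ shows that $-(L\circ\tilde w)'=\varphi$ almost everywhere on $Z$. For $t_1<t_2$ in $Z$, absolute continuity of $L\circ\tilde w$ gives

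$$L(w(t_1))-L(w(t_2))=\int_{Z\cap[t_1,t_2]}\varphi+\sum_{(s,s')}\big[L(w(s))-L(w(s'))\big].$$

The sum runs over the components of $[t_1,t_2]\setminus Z$, and each summand equals $\int_s^{s'}\varphi$. This proves (8) for endpoints in $Z$. Any other interval meeting $Z$ can be split at its first and last points in $Z$. The induction is complete, and substituting $t=\rho^k$ gives (6).

For (7), note that

$$w^b/\rho=\omega^bv^b,\qquad \frac{dv}{d\rho}=-\frac k\rho\,e,\qquad \frac\rho q\frac{d}{d\rho}|v^b|^{q/k}=-\omega^b\langle v^b,e^b\rangle .$$

Now multiply $|g^b|^2=-\langle g^b,v^b\rangle+|e^b|^2-\langle v^b,e^b\rangle$ by $\omega^b$.

Finally, the derivative of a Lipschitz function vanishes almost everywhere on its zero set. Hence $g^b=e^b=0$ almost everywhere on $\{w^b=0\}$, and (7) holds there too. ∎

### A.3 Critical Values Along a Growing Ball

Call $(w,g)$ *face-critical at $\rho$* if $w\in\mathcal B_\rho$, $g\in\mathcal G(w)$, and each $b\in A_\rho$ satisfies

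$$g^b=0,\qquad\text{or}\qquad |w^b|=\rho\ \text{ and }\ g^b\in\mathbb R\,w^b .$$

This is (4) without the sign condition. Put

$$P(\rho,w,g)=-\frac1\rho\sum_{b\in A_\rho}\langle g^b,w^b\rangle .$$

**Lemma 11.** *After finitely many points are removed, $(0,R)$ is a union of open intervals with the following property. On each interval, $A_\rho$ is constant and there are $C^1$ functions $F_1<\dots<F_N$ such that every face-critical pair at $\rho$ satisfies*

$$L(w)=F_j(\rho),\qquad P(\rho,w,g)=-F_j'(\rho)$$

*for some $j$.*

**Proof.** Remove the release radii and work in one remaining interval. The face-critical triples $(\rho,w,g)$ form a definable set. We first show that every definable curve $s\mapsto(\rho,w,g)$ in this set satisfies

$$\frac{d}{ds}L(w)=-P(\rho,w,g)\,\frac{d\rho}{ds}\qquad\text{a.e.}\tag{9}$$

Split the curve into finitely many $C^1$ pieces on which each released block has either $|w^b|<\rho$ throughout or $|w^b|=\rho$ throughout. In the first case $g^b=0$. In the second, $g^b$ is parallel to $w^b$ and $\langle w^b,dw^b/ds\rangle=\rho\,d\rho/ds$. In both cases,

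$$\Big\langle g^b,\frac{dw^b}{ds}\Big\rangle=\frac{\langle g^b,w^b\rangle}{\rho}\,\frac{d\rho}{ds}.$$

The other blocks are constant, so (1) gives (9).

Fix $\rho$. If there were infinitely many face-critical values at $\rho$, they would contain an interval. A definable selection would then give a curve with constant $\rho$ and $L(w(s))=s$, contradicting (9). So the set of face-critical pairs of values $(\rho,L(w))$ has finite vertical fibers. After finitely many radii are removed, it consists of the required graphs $F_j$.

For each $j$, consider the radii at which some face-critical pair has $L(w)=F_j(\rho)$ but $P\ne-F_j'(\rho)$. If this definable set contained an interval, a selection parametrized by $\rho$ would contradict (9). The set is therefore finite, and we remove it. ∎

### A.4 Following the Regularization Path

**Proof of Theorem 3.** Write

$$\ell_q(\rho)=L(w_q[\rho]),\qquad \phi_q=-\ell_q',\qquad P_q(\rho)=P(\rho,w_q[\rho],g_q[\rho]).$$

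By Lemma 6, $\phi_q\ge0$ and $\int_0^R\phi_q\le L(w_0)$. Helly's selection theorem gives a subsequence along which $\ell_q$ converges pointwise to a nonincreasing function $\ell$. Since $\phi_q/q\to0$ in $L^1$, we may also assume that $\phi_q/q\to0$ almost everywhere.

By Lemma 9, every released block satisfies

$$|v^b|\le V,\qquad |w^b|\le2\rho,\qquad \omega^b\ge1/V\ \text{ if }w^b\ne0.\tag{10}$$

In particular, $P_q$ and the released blocks of $e_q$ are uniformly bounded.

*Step 1: limit points are face-critical.* Fix $\rho$ outside the countably many null sets above and in Lemma 6. Let $(w,g)$ be a limit point of $(w_q[\rho],g_q[\rho])$. Lemma 9 gives $w\in\mathcal B_\rho$, and the closed graph gives $g\in\mathcal G(w)$.

Let $b\in A_\rho$. If $|w^b|<\tau\rho$ for some $\tau<1$, then along the relevant subsequence (6) gives

$$|g_q^b|^2\le\tau^{q-2}\phi_q\to0 .$$

If $|w^b|=\rho$, then (6) and (10) give

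$$|g^b_{q,\perp}|^2\le V\phi_q/(q-2)\to0 .$$

Hence $(w,g)$ is face-critical, and $L(w)=\ell(\rho)$.

*Step 2: there are finitely many drops.* On an interval from Lemma 11, Step 1 gives $\ell(\rho)=F_{j(\rho)}(\rho)$ on a set of full measure.

On a compact subinterval, the $F_j$ are uniformly continuous and uniformly separated. Since $\ell$ is nonincreasing, $j(\rho')\le j(\rho)$ whenever $\rho<\rho'$ are sufficiently close points of this set. The set is dense, so $j$ is nonincreasing on all of it. Therefore $j$ changes only finitely often.

Between changes, $\ell=F_j$ on a dense set. Monotonicity of $\ell$ and continuity of $F_j$ extend the equality to the whole open interval. This proves part 1.

On each such interval, Step 1 and Lemma 11 show that every limit point of $P_q(\rho)$ equals $-\ell'(\rho)$, for almost every $\rho$. For any compact subinterval $[\rho_1,\rho_2]$, dominated convergence gives

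$$\int_{\rho_1}^{\rho_2}P_q\,d\rho\ \longrightarrow\ \ell(\rho_1)-\ell(\rho_2).\tag{11}$$

*Step 3: the residual vanishes.* In (6), discard the unreleased blocks and the terms with $g_\perp$, all of which are nonnegative. Substitute (7), and put $\Phi=\sum_{b\in A_\rho}|v^b|^{q/k}$. Since $0\le\Phi\le pV^2$, integration by parts gives $\int_{\rho_1}^{\rho_2}\rho\,\Phi'\,d\rho\ge-RpV^2$. Using (10), we obtain

$$\frac1V\int_{\rho_1}^{\rho_2}\sum_{b\in A_\rho}|e_q^b|^2\,d\rho\ \le\ \ell_q(\rho_1)-\ell_q(\rho_2)-\int_{\rho_1}^{\rho_2}P_q\,d\rho+\frac{RpV^2}{q}.$$

The right side tends to zero by (11). Finitely many such compact intervals cover all of $(0,R)$ except a set of arbitrarily small measure, and the integrand is bounded. Hence

$$\int_0^R\sum_{b\in A_\rho}|e_q^b|^2\,d\rho\to0 .$$

On released blocks, $|u_q^b(0)|/\rho^k=(|w_0^b|/\rho)^k$ is at most one and tends to zero almost everywhere. This proves (5) along our subsequence. Every sequence has such a subsequence, so (5) holds in full.

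*Step 4: the signs.* Pass to a further subsequence on which $e_q^b[\rho]\to0$ for almost every $\rho$ and all $b\in A_\rho$. Consider a limit point with $g^b\ne0$. Along the subsequence converging to it, $v_q^b\to-g^b$, and so

$$w_q^b=\rho\,|v_q^b|^{1/k}\frac{v_q^b}{|v_q^b|}\ \longrightarrow\ -\rho\,\frac{g^b}{|g^b|}.$$

This is (4). It also gives $-\ell'(\rho)=P(\rho,w,g)=\sum_{b\in A_\rho}|g^b|$, which proves part 2.

*Step 5: where the loss decreases.* In Step 4 we also have $\omega_q^b|g_q^b|^2\to|g^b|$ whenever $g^b\neq0$. Thus $\liminf\phi_q\ge-\ell'$ almost everywhere.

On each interval $[\rho_1,\rho_2]$ as above, dominated convergence gives $(-\ell'-\phi_q)_+\to0$ in $L^1$. The integrals of $\phi_q$ converge to that of $-\ell'$, so $\phi_q\to-\ell'$ in $L^1$ there.

By part 2, the set where $\operatorname{dist}(w_q[\rho],\mathcal S_\rho)>\varepsilon$ has measure tending to zero. Its contribution to $\int_{\rho_1}^{\rho_2}\phi_q$ therefore vanishes. As the compact intervals exhaust the smooth pieces, the limiting decrease outside them tends to the total height of the drops. Here we use $\ell(0+)=L(w_0)$, which follows from Lemma 9. This proves part 3. ∎

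**Proof of Theorem 2.** For each large $q$, choose step sizes realizing the limit superior. By Lemma 10, that limit superior equals

$$\int_0^R\operatorname{dist}(w_q[\rho],\mathcal S_\rho)\,d\rho$$

for some mirror flow $w_q$. The integrand is bounded by the diameter of $K$. By Theorem 3, every sequence $q\to\infty$ has a subsequence on which the integrand tends to zero almost everywhere. Dominated convergence completes the proof. ∎

### A.5 The Final Point

**Proof of Corollary 4.** The compact sets $\mathcal B_\rho$ decrease to $\mathcal B_{\rho^*}$ as $\rho\downarrow\rho^*$. After reducing $\delta$, we can therefore choose $c>0$ such that every point within $\delta$ of $\mathcal B_{\rho^*+\delta}$ and with loss at most $c$ is within $\varepsilon$ of $\mathcal W^*$.

For large $q$ and small $\eta$, Theorem 2 gives a radius in $(\rho^*,\rho^*+\delta)$ at which the iterate is close enough to $\mathcal S_\rho\subset\mathcal W$ to have loss at most $c$. By Lemma 9, this iterate and all earlier ones are within $\delta$ of $\mathcal B_{\rho^*+\delta}$. ∎

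**Proof of Theorem 5.** Write $f=(f_1,\dots,f_n)$. For a set $A$ of blocks, let $J^A$ denote the corresponding columns of $J$.

*Step 1: generic labels.* We claim that almost every $y$ has the following property, for every $A$.

> (R) If $f(w)=y$ and $w^b=w_0^b$ for all $b\notin A$, then $J^A$ has rank $n$ for every Jacobian $J$ at $w$.

Fix $A$ and restrict $w$ to a box. The labels violating (R) form a definable set. If it had positive measure, it would contain an open ball on which we could select $C^1$ witnesses $w(y)$ and $J(y)$. Applying (1) along coordinate lines would give $J(y)\,\partial w/\partial y=I$. Only blocks in $A$ vary, so $J^A(y)$ would have rank $n$, a contradiction.

A countable union proves the claim. Fix such a $y$. Taking $A=\emptyset$ shows that $L(w_0)>0$, so $\rho_\infty>0$.

*Step 2: convergence.* Put $A=A_{\rho_\infty}$ and $Z=\mathcal W\cap\mathcal B_{\rho_\infty}$. The compact sets

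$$Q_\varepsilon=\big\{w:\ |w^b|\le\rho_\infty+3\varepsilon\ (b\in A),\quad|w^b-w_0^b|\le\varepsilon\ (b\notin A),\quad L(w)\le\varepsilon\big\}$$

decrease to $Z$ as $\varepsilon\downarrow0$. Every $g\in\mathcal G(w)$ has the form $\frac1nJ^T(f(w)-y)$. By (R), compactness and the closed graph property, there are $\mu,\gamma>0$ such that

$$\mu\sqrt L\le|g^A|\le|g|\le\gamma\sqrt L\qquad\text{on }Q_\varepsilon\tag{12}$$

for all small $\varepsilon$. We also require that $\rho_\infty+3\varepsilon$ be less than $R$ and less than every $|w_0^b|$ with $b\notin A$.

Let $t_1=(\rho_\infty+\varepsilon)^k$. Then $L(w_q(t_1))\to0$, and $w_q(t_1)$ lies in the interior of $Q_\varepsilon$ for large $q$. For $t\ge t_1$, set

$$U(t)=Vt_1+\int_{t_1}^t|g(s)|\,ds .$$

This bounds $|u^b(t)|$ for $b\in A$, and $|u^b(t)-u^b(0)|$ for $b\notin A$. While the flow remains in $Q_\varepsilon$, (8) and (12) give

$$-\dot L\ \ge\ \frac1kU^{1/k-1}|g^A|^2\ \ge\ \frac{\mu^2}{\gamma}\sqrt L\ \frac{d}{dt}U^{1/k}.$$

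If the loss reaches zero, the flow stops. In all cases, integration yields

$$U(t)^{1/k}\le V^{1/k}(\rho_\infty+\varepsilon)+\frac{2\gamma}{\mu^2}\sqrt{L(w_q(t_1))}\le\rho_\infty+2\varepsilon$$

for large $q$.

The blocks in $A$ therefore stay strictly within their bounds. The others stay within $o(1)$ of their initial values, as in Lemma 9. Since the loss does not increase, the flow never leaves $Q_\varepsilon$.

Moreover, $\int_{t_1}^\infty|g|<\infty$, so the flow converges. By (12), $\sqrt L$ is integrable, so the limit lies in $\mathcal W$. Letting $\varepsilon\downarrow0$ proves part 1.

*Step 3: first-order closeness.* Suppose there is no drop at $\rho_\infty$, and pass to a subsequence with $w_q(\infty)\to w_\infty$. Choose radii $\rho_j\uparrow\rho_\infty$ at which part 2 of Theorem 3 holds. By diagonal selection, $w_q[\rho_j]\to z_j\in\mathcal S_{\rho_j}$ for every $j$. The losses $L(z_j)=\ell(\rho_j)$ are positive and tend to zero.

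Let $J_j$ be a Jacobian witnessing (4) at $z_j$, and put $\lambda_j=(f(z_j)-y)/|f(z_j)-y|$. Along a subsequence, $(z_j,J_j,\lambda_j)\to(\bar w,J,\lambda)$, where $\bar w\in Z$, $J$ is a Jacobian at $\bar w$, and $|\lambda|=1$.

Let $A^-=\{b:|w_0^b|<\rho_\infty\}$ and $h=J^T\lambda$. Outside $A^-$, the point $\bar w$ agrees with $w_0$. So (R) gives $h^{A^-}\ne0$. Passing to the limit in (4) gives

$$\langle h^b,\bar w^b\rangle=-\rho_\infty|h^b|\qquad(b\in A^-).$$

If $D_\infty(w',w_0)<\rho_\infty$, then $w'$ agrees with $\bar w$ outside $A^-$, and $|w'^b|<\rho_\infty$ for $b\in A^-$. Hence $\langle h,w'-\bar w\rangle>0$, so $w'\notin\bar w+\ker J$. It follows that $D_\infty(\bar w,w_0)=\rho_\infty$ and that $\bar w$ is closest to first order.

*Step 4: connectedness.* The closure of the trajectory after radius $\rho_j$ is a compact connected set containing $w_q[\rho_j]$ and $w_q(\infty)$. By Lemma 9 and Step 2, it lies in $Q_\varepsilon$ once $\ell(\rho_j)<\varepsilon$ and $q$ is large.

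Let $q$ grow sufficiently fast with $j$, and take a Hausdorff limit of these sets. The limit is a connected subset of $Z$ containing $\bar w$ and $w_\infty$. This proves part 2. A strict local minimizer $\bar w$ is isolated in $Z$, which gives the last assertion. ∎

## B Proofs for the Examples

**Proof of Proposition 7.** Write $\|\cdot\|$ for the empirical $L^2$ norm and $\operatorname{avg}$ for the average over neurons. Put $\bar a=\operatorname{avg}a_j$, $\Delta=\theta-\bar a$ and $r_i=y_i-f_i(w)$.

Suppose that all $|a_j|\le1$. Then

$$\operatorname{avg}|a_j-\theta|^2\le2\langle\Delta,\theta\rangle\le2|\Delta|.\tag{13}$$

Taylor expansion of each neuron at $\theta$ gives

$$\|r-\langle\Delta,\cdot\rangle\|\le0.1|\Delta|+0.05\operatorname{avg}|a_j-\theta|^2\le0.2|\Delta|.$$

In particular, $0.8|\Delta|\le\|r\|\le1.2|\Delta|$.

Define $H(a)=\frac1n\sum_ir_i\sigma'(\langle a,x_i\rangle)x_i$, so that $\nabla_{a_j}L=-H(a_j)/m$. The assumptions on the inputs and the Cauchy–Schwarz inequality give

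$$|H(a)-\Delta|\le0.32|\Delta|,\qquad|H(a)-H(a')|\le0.12|\Delta|\,|a-a'| .$$

Now let $w\in\mathcal S_\rho$, where $\rho=\tau d^{-1/2}\ge\|w_0\|_\infty$ and $\tau<1$. Put $z=\tau\theta$ and $E=z-\bar a$. Since $|a_j|\le\tau$, we have $\langle\theta,E\rangle\ge0$ and $\operatorname{avg}|a_j-z|^2\le2|E|$.

The point $(z,\dots,z)$ belongs to $\mathcal B_\rho$. The KKT condition therefore yields

$$0\ge\operatorname{avg}\langle H(a_j),z-a_j\rangle\ge\langle H(z),E\rangle-0.24|\Delta||E|\ge\langle\Delta,E\rangle-0.56|\Delta||E|.$$

Since $\Delta=E+(1-\tau)\theta$, we have $\langle\Delta,E\rangle\ge|E|^2$. Thus $|E|\le0.56|\Delta|$, and consequently $|\Delta|\le3(1-\tau)$. The loss on $\mathcal S_\rho$ therefore tends uniformly to zero as $\tau\uparrow1$.

By Theorem 2, SMD reaches loss at most $c$ before radius $d^{-1/2}$. By Lemma 9, the first such iterate is within $o(1)$ of $\mathcal B_{d^{-1/2}}$. On that box, (13) gives

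$$\operatorname{avg}|a_j-\theta|^2\le2.5\|r\|=2.5\sqrt{2L}.$$

Since $2.5\sqrt2<4$, the result follows. ∎

**Proof of Proposition 8.** Write $w=(\alpha,\beta)$, with dual coordinates $(u_1,u_2)$. In both examples $f(0)<y$. Since the loss is nonincreasing, $f\le y$ along the flow. In the time variable $\tau=\int(y-f)\,dt$, the flow is $du/d\tau=\nabla f$. If $\tau$ and $w$ remain bounded, the flow converges to an interpolant.

*Part 1.* Take $f=\alpha+\varepsilon\beta(1-\alpha)$ and $1<y<q/k$. Then

$$\frac{du_1}{d\tau}=1-\varepsilon\beta,\qquad\frac{du_2}{d\tau}=\varepsilon(1-\alpha).$$

As $\varepsilon\to0$, on bounded $\tau$-intervals we have $u_2=O(\varepsilon)$, $\alpha=\tau^{1/k}+o(1)$ and $f=\tau^{1/k}+o(1)$. So the flow ends at $\tau=y^k+o(1)$, where

$$\frac{u_2}{\varepsilon}\to\int_0^{y^k}(1-\tau^{1/k})\,d\tau=y^k\Big(1-\frac{ky}{q}\Big)>0,\qquad\frac{\partial_\beta f}{\varepsilon}\to1-y<0 .$$

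Both $u_1$ and $\partial_\alpha f$ are positive there. For small $\varepsilon$, the vectors $u=\nabla D_q(\cdot,w_0)$ and $\nabla f$ are therefore not parallel at the endpoint.

*Part 2.* Take $f=\alpha/M+\varepsilon\beta+\beta^N$, with $N\ge q$ an odd integer, and $y=1$. Then $\rho^*<1$.

Both partial derivatives of $f$ are positive. A KKT point with $f<1$ must be $(\rho,\rho)$, which is impossible for $\rho\ge\rho^*$. A KKT point with $f>1$ must be $(-\rho,-\rho)$, which is also impossible. So the hypothesis of Corollary 4 holds.

Along the flow, $0\le\alpha\le M$ and $0\le\beta\le1$. Since $u_1=\tau/M$, we have $\tau\le M^q$. Also

$$\frac{du_2}{d\tau}=\varepsilon+N\beta^{N-1}\le\varepsilon+Nu_2,$$

so $u_2\le\varepsilon\exp(NM^q)$. As $\varepsilon\to0$, the endpoint tends to $(M,0)$. ∎
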